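\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}

\title[A short proof of convergence for Backtracking GD]{A short proof of convergence of Backtracking gradient descent for general $C^1$ functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gradient descent with backtracking can be analysed without assuming that the gradient is Lipschitz or that the iterates are bounded. We give a short, self-contained proof of the following result of Truong and Nguyen.

{\bf Theorem.} Run Backtracking gradient descent on a $C^1$ function $f:\R^m\to\R$, and suppose that the iterates $z_n$ do not tend to infinity. (1) The steps $z_{n+1}-z_n$ tend to $0$. (2) If the critical set of $f$ is at most countable, the iterates converge to a critical point. (3) If each component of the critical set is compact, the iterates are bounded and their cluster set is connected.

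The original proof passes to real projective space and quotes a theorem on sequences in compact metric spaces. Ours stays in $\R^m$ and needs only Bolzano--Weierstrass and the basic properties of connected sets. Whenever the sequence leaves a suitable ball, we skip ahead to a term near a fixed cluster point, and we show that this happens only finitely often. The proof also covers inexact search directions.
\end{abstract}

\maketitle

\section{Introduction}

Consider a $C^1$ function $f$ on $\R^m$, with the Euclidean inner product and norm. Its \emph{critical set} is $\{x:\nabla f(x)=0\}$. Gradient descent (GD) looks for a point of this set by moving repeatedly from $x$ to $x-\sigma\nabla f(x)$. In Backtracking GD, which goes back to Armijo \cite{armijo}, the learning rate $\sigma$ is shrunk geometrically at each step until $f$ decreases enough.

It is classical that the cluster points of the resulting sequence are critical. To conclude that the sequence converges, one usually assumes that it is bounded and applies Ostrowski's theorem \cite{ostrowski}: a bounded sequence in $\R^m$ whose steps tend to $0$ has a connected cluster set. Truong and Nguyen \cite{TN} (see also \cite{TN2}) removed the boundedness assumption. The difficulty is to exclude a sequence which keeps returning to a bounded region while making longer and longer excursions. They approach it by compactifying $\R^m$.

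Here we cut the excursions out instead. This leaves a bounded subsequence whose steps need not tend to $0$, but whose long steps all land near one point. The usual proof of Ostrowski's theorem tolerates such steps, and its conclusion then shows that only finitely many terms were cut out. So one argument gives both boundedness and connectedness.

Section 2 states the theorem and its inexact version, and compares our proof with earlier ones. Section 3 contains the proofs, which use no result from the references. Section 4 concludes.

\section{Statement of the results and comparison to earlier proofs}

\subsection{Main theoretical result}
Fix $\delta_0>0$ and $\alpha,\beta\in(0,1)$, and call $\delta_0,\beta\delta_0,\beta^2\delta_0,\ldots$ the \emph{trial rates}. Let $\delta(x)$ be the largest trial rate $\sigma$ satisfying Armijo's condition
\begin{equation}\label{eq:armijo}
f(x)-f(x-\sigma\nabla f(x))\ \geq\ \alpha\sigma\|\nabla f(x)\|^2 .
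\end{equation}
Such a rate exists. If $\nabla f(x)=0$, every $\sigma$ works. If $\nabla f(x)\neq0$, the left side is $\sigma\|\nabla f(x)\|^2+o(\sigma)$, so \eqref{eq:armijo} holds \emph{strictly} for all small $\sigma>0$. Backtracking GD starts from any $z_0\in\R^m$ and sets
\begin{equation}\label{eq:gd}
z_{n+1}=z_n-\delta(z_n)\nabla f(z_n).
\end{equation}

A \emph{cluster point} of a sequence is the limit in $\R^m$ of a subsequence. These points form a closed set, the \emph{cluster set}. A \emph{component} of a set is a maximal non-empty connected subset.

\begin{theorem}[Truong--Nguyen {\cite[Theorem 2.1]{TN}}]\label{thm:main}
Let $f:\R^m\to\R$ be $C^1$ and let $\{z_n\}$ satisfy \eqref{eq:gd}. Unless $\|z_n\|\to\infty$, the following hold.

1) $\|z_{n+1}-z_n\|\to0$.

2) If the critical set is at most countable, then $\{z_n\}$ converges and its limit is a critical point.

3) If every component of the critical set is compact, then $\{z_n\}$ is bounded and its cluster set is connected.
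\end{theorem}

\subsection{A generalisation of Theorem \ref{thm:main}}
Inexact Backtracking GD has further constants $A_1,A_2>0$ and $\mu\in(0,1]$. At step $n$ it takes any vector $v_n$ with
\begin{equation}\label{eq:directions}
\begin{gathered}
A_1\|\nabla f(z_n)\|\leq\|v_n\|\leq A_2\|\nabla f(z_n)\|,\\
\langle\nabla f(z_n),v_n\rangle\geq\mu\|\nabla f(z_n)\|\,\|v_n\|.
\end{gathered}
\end{equation}
It then sets $z_{n+1}=z_n-\sigma_nv_n$, where $\sigma_n$ is the largest trial rate $\sigma$ for which
\begin{equation}\label{eq:armijo2}
f(x)-f(x-\sigma v)\ \geq\ \alpha\sigma\langle\nabla f(x),v\rangle
\end{equation}
holds at $(x,v)=(z_n,v_n)$. This rate exists because \eqref{eq:armijo2} is trivial when $v=0$, and is strict for small $\sigma>0$ when $\langle\nabla f(x),v\rangle>0$.

\begin{theorem}\label{thm:inexact}
Theorem \ref{thm:main} holds for Inexact Backtracking GD. Moreover, for any $C^1$ function $f$, if one cluster point of $\{z_n\}$ lies in a bounded component $Z$ of the critical set, then $\{z_n\}$ is bounded and its cluster set is a connected subset of $Z$.
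\end{theorem}

In particular, ``at most countable'' in part 2 can be weakened to ``totally disconnected''. The first assertion is \cite[Theorem 2.7]{TN}, from which that paper derives its results on Momentum and Nesterov's method. A statement like the second, for a variant of the algorithm, appears in \cite[Theorem 0.1]{T-banach}.

\subsection{Comparison to previous work}
Two simple examples show why the standard convergence lemmas do not give Theorem \ref{thm:main} directly.

\begin{example}
Ostrowski's theorem fails for unbounded sequences. For $k=1,2,\ldots$ in turn, travel once round the boundary of $[-k,k]\times[-1,1]$, starting at $(0,1)$, in steps of length at most $1/k$. The cluster set is the pair of lines $\R\times\{\pm1\}$.
\end{example}

\begin{example}
A sequence whose steps tend to $0$ converges if it has an \emph{isolated} cluster point; see Mor\'e and Sorensen \cite{MS}. But the hypotheses of Theorem \ref{thm:main} do not make components isolated. For $f(x)=\int_0^x t\sin(1/t)\,dt$ the critical set is countable, and the critical points $1/(k\pi)$ accumulate at the critical point $0$.
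\end{example}

{\bf The original proof.} The argument in \cite{TN} quotes \cite[Proposition 1.2.1]{bertsekas} for the criticality of cluster points, and obtains part 1 by splitting the indices into two classes. It then embeds $\R^m$ in real projective space and proves a trigonometric lemma comparing the two metrics. The version of Ostrowski's theorem for compact metric spaces \cite{AA} shows that the projective cluster set $D'$ is connected. Finally, one must deduce something about the components of $D'\cap\R^m$. This last step is not written out for part 3. Its standard justification is the boundary bumping theorem of continuum theory \cite[Chapter V]{nadler}. The later papers \cite{T-cont,T-banach,T-riem} also go through projective space.

{\bf The closest earlier work.} The statement of our Lemma \ref{lem:restart} should be regarded as known. G{\l}\c{a}b and Marchwicki \cite{GM} showed, for the partial sums of a rearranged conditionally convergent series in $\R^m$, that the cluster set is either compact and connected or has only unbounded components. Their proof takes the one-point compactification, collapses each component to a point, and uses that the quotient is zero-dimensional. Charatonik, Samulewicz and Witu{\l}a \cite{CSW} characterised the cluster sets of series with terms tending to $0$ in normed spaces. An analogous dichotomy for limit sets of flows is classical \cite{BS}.

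The shortest complete route to Theorem \ref{thm:main} that we can assemble from earlier arguments therefore has three topological ingredients:
\begin{itemize}
\item[(i)] a compactification of $\R^m$;
\item[(ii)] the separation argument that proves Ostrowski's theorem;
\item[(iii)] a theorem on components of compact spaces, such as boundary bumping or the zero-dimensionality of the space of components.
\end{itemize}

{\bf What is new here.} We keep (ii), and replace both (i) and (iii) by the two-line restart rule in the proof of Lemma \ref{lem:restart}. We have not found this device in the literature. The analytic Lemma \ref{lem:descent} is classical. Its proof follows Polak's principle that the decrease of $f$ is locally uniform near a non-critical point \cite{polak}, and we claim no novelty for it.

\section{Proofs of the main results}

We need one lemma about the algorithm and one about arbitrary sequences.

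\begin{lemma}\label{lem:descent}
If the sequence \eqref{eq:gd} has a cluster point $a$, then $\|z_{n+1}-z_n\|\to0$ and $\nabla f(a)=0$.
\end{lemma}

\begin{proof}
The values $f(z_n)$ are non-increasing and a subsequence of them tends to $f(a)$, so they converge. By \eqref{eq:armijo}, \eqref{eq:gd} and $\delta(z_n)\leq\delta_0$,
\begin{equation}\label{eq:chain}
\frac{\|z_{n+1}-z_n\|^2}{\delta_0}\ \leq\ \delta(z_n)\|\nabla f(z_n)\|^2\ \leq\ \frac{f(z_n)-f(z_{n+1})}{\alpha}\ \longrightarrow\ 0 .
\end{equation}
Suppose $\nabla f(a)\neq0$, and fix a trial rate $\sigma$ for which \eqref{eq:armijo} is strict at $a$. By continuity, the same $\sigma$ satisfies \eqref{eq:armijo} at all $x$ near $a$, so $\delta(x)\geq\sigma$ there. Along a subsequence tending to $a$, the middle term of \eqref{eq:chain} then has lower limit at least $\sigma\|\nabla f(a)\|^2>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:restart}
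Let $\{z_n\}$ be any sequence in $\R^m$ with $\|z_{n+1}-z_n\|\to0$. If its cluster set $D$ has a bounded component $C$, then $\{z_n\}$ is bounded and $D=C$.
\end{lemma}

\begin{proof}
Fix $a\in C$ and an open ball $B\supset C$. Define a subsequence $y_j=z_{n_j}$ by $n_0=0$ and the following rule.
\begin{itemize}
\item If $y_j\in B$, \emph{continue}: put $n_{j+1}=n_j+1$.
\item If $y_j\notin B$, \emph{restart}: choose $n_{j+1}>n_j$ with $\|z_{n_{j+1}}-a\|<2^{-j}$.
\end{itemize}
Each $y_{j+1}$ is within $\sup_n\|z_{n+1}-z_n\|$ of $B$ or within $1$ of $a$, so $\{y_j\}$ is bounded. Hence its cluster set $K\subset D$ is compact, and $\dist(y_j,K)\to0$ by Bolzano--Weierstrass. Also $a\in K$: either there are infinitely many restarts, or $\{y_j\}$ and $\{z_n\}$ have a common tail.

We claim that $K$ is connected. If not, it is the disjoint union of non-empty compact sets $P\ni a$ and $Q$, at distance $3\epsilon>0$ from each other. For all large $j$ we have $\dist(y_{j+1},K)<\epsilon$, and by the rule $y_{j+1}$ is within $\epsilon$ of $y_j$ or of $a$. For these $j$,
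\begin{align*}
\dist(y_j,P)<\epsilon\ &\Longrightarrow\ \dist(y_{j+1},P)<2\epsilon\\
&\Longrightarrow\ \dist(y_{j+1},Q)>\epsilon\ \Longrightarrow\ \dist(y_{j+1},P)<\epsilon .
\end{align*}
Since $a\in P$ is a cluster point of $\{y_j\}$, the inequality $\dist(y_j,P)<\epsilon$ holds for arbitrarily large $j$, and so by induction for all large $j$. Then no point of $Q$ is a cluster point of $\{y_j\}$, a contradiction.

Thus $K$ is a connected subset of $D$ containing $a$, so $K\subset C\subset B$. As $B$ is open, $y_j\in B$ for all large $j$. The restarts therefore stop, and $\{y_j\}$ and $\{z_n\}$ have a common tail. Hence $\{z_n\}$ is bounded and $D=K=C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $\|z_n\|\not\to\infty$, so that the cluster set $D$ contains a point $a$. Lemma \ref{lem:descent} gives part 1, and shows that $D$ lies in the critical set. Let $C$ be the component of $D$ containing $a$.

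In part 2, the set $\{\|x-a\|:x\in C\}$ is an at most countable interval containing $0$, so $C=\{a\}$. By Lemma \ref{lem:restart}, $\{z_n\}$ is bounded and $a$ is its only cluster point. Hence $z_n\to a$.

In part 3, $C$ lies in a component of the critical set, so it is bounded. By Lemma \ref{lem:restart}, $\{z_n\}$ is bounded and $D=C$ is connected.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inexact}]
We first check Lemma \ref{lem:descent} for the inexact sequence. Let $a$ be a cluster point. As before $f(z_n)$ converges, and \eqref{eq:directions} and \eqref{eq:armijo2} give
\[
\frac{\mu\|z_{n+1}-z_n\|^2}{A_2\delta_0}\ \leq\ \sigma_n\langle\nabla f(z_n),v_n\rangle\ \leq\ \frac{f(z_n)-f(z_{n+1})}{\alpha}\ \longrightarrow\ 0 .
\]
Suppose $\nabla f(a)\neq0$. By \eqref{eq:directions} and Bolzano--Weierstrass, some subsequence of $(z_n,v_n)$ tends to a pair $(a,v)$, and
\[
\langle\nabla f(a),v\rangle\geq\mu A_1\|\nabla f(a)\|^2>0 .
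\]
Fix a trial rate $\sigma$ for which \eqref{eq:armijo2} is strict at $(a,v)$. By continuity, $\sigma_n\geq\sigma$ far along the subsequence. This contradicts $\sigma_n\langle\nabla f(z_n),v_n\rangle\to0$.

The proof of Theorem \ref{thm:main} now applies unchanged. For the second assertion, let $a\in Z$ be a cluster point. The component of the cluster set containing $a$ is a connected set of critical points, so it lies in $Z$, and Lemma \ref{lem:restart} applies.
\end{proof}

\section{Conclusions}

All three parts of the theorem of Truong and Nguyen follow from two observations. A strict Armijo inequality persists on a neighbourhood, and the proof of Ostrowski's theorem still works when the sequence may jump back towards a fixed cluster point.

The proof also locates the obstacle to an extension to infinite dimensions, which is asked about in \cite[Question 1]{TN}. Lemma \ref{lem:descent} and its proof are valid in any real Hilbert space, for cluster points in norm. Lemma \ref{lem:restart} is not: every infinite-dimensional normed space contains a sequence whose steps tend to $0$ and which has exactly two cluster points \cite{CSW}. An extension by this method thus needs some substitute for Bolzano--Weierstrass; see \cite{T-banach} for an approach through the weak topology.

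\end{document}
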